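\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\N}{{\mathbf N}}
\newcommand{\R}{{\mathbf R}}
\newcommand{\C}{{\mathbf C}}
\newcommand{\E}{{\mathbf E}\,}
\newcommand{\I}{{\rm I}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bH}{{\bf H}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Dimension-Free Accuracy of the Free Probability Capacity of Block Multiantenna Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the ergodic capacity of a channel made of $N\times N$ complex Gaussian blocks can be from its free probability limit when nothing is assumed about the number of blocks, their correlation, or the signal-to-noise ratio (SNR). Our main theorem concerns selfadjoint matrices $A_0\otimes\I_N+\sum_kA_k\otimes G_k$, where the $G_k$ are independent GUE matrices. It states that the mean eigenvalue distribution is within Kolmogorov distance $c/\sqrt N$ of the free limit, where $c$ is an absolute constant. We deduce a capacity theorem for sums of products of such matrices, selfadjoint or not. With $L$ factors in total, the error per antenna is at most $\kappa(1+\log(1+\rho/\kappa))$, where $\kappa=2c(L+1)/\sqrt N$ and $\rho$ bounds the mean received SNR of the channel and of its limit. The order $N^{-1/2}$ is optimal in both results. For centered circularly symmetric block Gaussian channels with $M\times N$ blocks, we show that the worst-case relative error over all correlations and all SNRs is exactly $\binom{M+N}{M}M^MN^N/(M+N)^{M+N}$.
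\end{abstract}

\section{Introduction}
\label{Section:Introduction}

\IEEEPARstart{S}{ince} the work of Telatar \cite{Te99}, the capacity of a multiantenna channel has commonly been estimated by letting the number of antennas tend to infinity. Hachem et al. \cite{HLN07} justified this for channels with a variance profile, and Rashidi Far et al. \cite{ROBS08} used operator-valued free probability to treat $d\times d$ arrays of arbitrarily correlated $N\times N$ Gaussian blocks. Diaz and P\'erez-Abreu \cite{DP17} included the optimization over the input. They showed that these channels, and the compound channels obtained as sums of products of independent ones, have an optimal input covariance of the form $\frac PN\Phi\otimes\I_N$. They also showed that the capacity per antenna converges, as $N\to\infty$, to the capacity $C(\bH)$ of an operator $\bH$. This free capacity can be computed by the fixed point methods in \cite{HRS07,BMS17}.

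In that limit theorem the number of blocks, their correlation and the power $P$ are held fixed. In an application it is $N$ that is fixed, while $d$ may be much larger than $N$, the correlation may be degenerate, and $P$ may be large. Thus one would like to know whether a large block size alone makes the free capacity reliable and, if so, how large the blocks have to be.

The error estimates known to us do not answer this question. Zhuang et al. \cite{Zh26} recently bounded the error of the deterministic equivalent for general correlated Rayleigh channels, at fixed SNR and for covariances that are bounded above and below. The resolvent estimate of Haagerup and Thorbj\o rnsen \cite{HT05} grows with $d$, and that of Bandeira et al. \cite{BBH23} involves the norm of the covariance matrix of the entries. The polynomial method of Chen et al. \cite{CGTH,CGH} reaches coefficients of dimension $e^{o(N)}$. All these estimates concern smooth functions of the eigenvalues and deteriorate as the function becomes less smooth, which is what happens to $\log(1+Px)$ when $P$ grows.

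Less is known about non-smooth statistics. Banna and Mai \cite{BM20} obtained rates in Kolmogorov distance for polynomials in GUE matrices and for non-degenerate block models, with small exponents and with constants that depend on the model. The local laws of Erd\H os et al. \cite{EKN20} are much more precise, but they apply to a fixed polynomial under stability hypotheses. The recent convergence theorems for log-determinants by Han \cite{Han26} and Collins et al. \cite{CKMYZ26} also concern a fixed polynomial. The obstacle to a uniform result is that the limiting distribution may have atoms and arbitrarily sharp peaks. Moreover, the rank of a block matrix, which is the multiplexing gain of the channel, need not agree with its free prediction. For $N=1$, Fortin and Reutenauer \cite{FR04} showed that the two ranks differ by a factor of at most two, and Derksen and Makam \cite{DM18} showed that this factor cannot be improved.

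In this paper we show that the block size alone controls the error. Our main result bounds by $c/\sqrt N$ the Kolmogorov distance between the mean eigenvalue distribution of any selfadjoint matrix $A_0\otimes\I_N+\sum_kA_k\otimes G_k$, with independent GUE matrices $G_k$, and its free limit. The constant $c$ is absolute, and no bound or non-degeneracy condition is placed on the coefficients. From this we obtain a capacity theorem for compound channels whose error depends only on $N$, the number of factors and the logarithm of the received SNR. The factors may be dependent and may have means of the form $A_0\otimes\I_N$. The order $N^{-1/2}$ cannot be improved.

For centered block Gaussian channels we also find the best constant. With $N\times N$ blocks, the supremum of the relative error of the free capacity, over all $d$, all correlations and all powers, equals $\binom{2N}{N}4^{-N}$. We prove this in the more general case of rectangular blocks. We also show that no such bound on the relative error holds for products of two factors.

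Section \ref{Section:MainResults} states the three theorems. Section \ref{Section:Applications} discusses their consequences for the three families of channels in \cite{DP17}. The notation is collected in Appendix \ref{Appendix:Notation}, the proofs in Appendix \ref{Appendix:Proofs}, and the standard facts that they use in Appendix \ref{Appendix:Free}.

\section{Main results}
\label{Section:MainResults}

We state the results here and describe the ideas behind them. The details are in Appendix \ref{Appendix:Proofs}.

\subsection{Eigenvalues of Gaussian pencils}

Let $G_1,G_2,\ldots$ be independent $N\times N$ GUE matrices whose entries have variance $1/N$, and let $s_1,s_2,\ldots$ be free standard semicircular variables.

\begin{definition}
A Gaussian pencil of order $d$, and its free model, are given by
\begin{equation*}
Y_N=A_0\otimes\I_N+\sum_{k=1}^mA_k\otimes G_k,\qquad
\bY=A_0\otimes1+\sum_{k=1}^mA_k\otimes s_k,
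\end{equation*}
where $m\in\N$ and $A_0,\ldots,A_m$ are constant complex $d\times d$ matrices. The pencil is called selfadjoint if all the $A_k$ are selfadjoint.
\end{definition}

The matrix $(G_1+iG_2)/\sqrt2$ has i.i.d. circularly symmetric Gaussian entries. Hence every block Gaussian matrix in the sense of \cite{ROBS08,DP17}, divided by $\sqrt N$, is a Gaussian pencil. We write $F^{Y_N}$ for the mean eigenvalue distribution function and $F^{\bY}$ for the spectral distribution function.

\begin{theorem}
\label{Theorem:Kolmogorov}
There is an absolute constant $c$ such that, for all $d,N\in\N$ and every selfadjoint Gaussian pencil of order $d$,
\begin{equation*}
\sup_{x\in\R}\left|F^{Y_N}(x)-F^{\bY}(x)\right|\leq\frac{c}{\sqrt N}.
\end{equation*}
\end{theorem}

The proof does not use any regularity of $F^{\bY}$. The number of eigenvalues below $x$ is unchanged when $Y_N-x$ is multiplied on both sides by $b\otimes\I_N$ with $b>0$. We choose $b$, depending on $x$ and $N$, so that the new pencil has variance at most one and its free model has little mass near zero. This is in the spirit of operator scaling \cite{Gu04}, which was related to semicircular operators by Mai and Speicher \cite{MS24} and by Kargin \cite{Ka26}. The bound on the mass is then transferred to the random matrix by interpolation in the variable $1/N$, an idea due to Chen et al. \cite{CGTH,CGH}. A direct use of interpolation gives an error of order one at the spectral scale $N^{-1/2}$. We therefore treat all matrix sizes and all coarser scales at once, which makes the error proportional to the mass being estimated.

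\subsection{Capacity of polynomial channels}

We consider the model $y=Hx+n$ with standard Gaussian noise and average power $P$. The receiver knows $H$ and the transmitter knows its distribution. The ergodic capacity is \cite{Te99}
\begin{equation*}
C(H)=\max_{Q\geq0,\ \Tr Q=1}\E\log\det(\I+PHQH^*).
\end{equation*}

\begin{definition}
A polynomial channel of length $L$ is a channel with matrix $H_{dN}=\sqrt N\,K_N$, where
\begin{equation*}
K_N=\sum_{i=1}^{\ell}\prod_{j=1}^{p_i}Y_N^{(i,j)},\qquad p_1+\cdots+p_\ell=L,
\end{equation*}
and the $Y_N^{(i,j)}$ are Gaussian pencils of order $d$ in the same matrices $G_k$. Its free model $\bH$ is obtained from $K_N$ by replacing each factor with its free model.
\end{definition}

Up to the normalization of the power, the compound channels of \cite{DP17} are the case of independent, centered and circularly symmetric factors. From now on $\Phi$ ranges over the $d\times d$ covariance matrices of trace one. Let $F_N^\Phi$ and $F^\Phi$ be the distribution functions of $K_N(\Phi\otimes\I_N)K_N^*$ and $\bH\Phi\bH^*$. The free capacity of \cite{DP17} and the largest mean received SNR are
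\begin{equation*}
C(\bH)=\max_\Phi\int\log(1+Px)\dd F^\Phi(x),\qquad
\rho=P\max_\Phi\max\left\{\int x\dd F_N^\Phi(x),\int x\dd F^\Phi(x)\right\}.
\end{equation*}

\begin{theorem}
\label{Theorem:Capacity}
Let $H_{dN}$ be a polynomial channel of length $L$, and let $\kappa=2c(L+1)/\sqrt N$ with $c$ as in Theorem \ref{Theorem:Kolmogorov}. Then $\sup_x|F_N^\Phi(x)-F^\Phi(x)|\leq\kappa$ for every $\Phi$, and for every $P>0$,
\begin{equation}
\label{eq:CapacityError}
\left|\frac{C(H_{dN})}{dN}-C(\bH)\right|\leq\kappa\left(1+\log\left(1+\frac\rho\kappa\right)\right).
\end{equation}
If $\Phi_0$ attains $C(\bH)$, then the input covariance $\frac PN\Phi_0\otimes\I_N$ attains the capacity per antenna up to twice this amount.
\end{theorem}

Taking $x=0$, we see in particular that the multiplexing gain per antenna is within $\kappa$ of its free prediction.

\subsection{The exact worst case for block Gaussian channels}

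A block Gaussian channel with $M\times N$ blocks has the matrix
\begin{equation}
\label{eq:Block}
H=\sum_{k=1}^mA_k\otimes X_k,
\end{equation}
where the $A_k$ are constant $r\times d$ matrices, not all zero, and the $X_k$ are independent $M\times N$ matrices with i.i.d. standard circularly symmetric Gaussian entries. Every correlation between blocks can be obtained in this way. Denote the capacity by $C_{M,N}$. For $V>0$ let $\psi(V)=\Tr(V-\I)-\log\det V\geq0$, and define
\begin{align}
\nonumber\eta_\Phi(V)&=\frac PN\sum_kA_k\Phi^{1/2}V\Phi^{1/2}A_k^*,\\
\label{eq:J}J(\Phi)&=\min_{U>0,\,V>0}\left\{M\psi(U)+N\psi(V)+MN\Tr U\eta_\Phi(V)\right\},\\
\nonumber C^\infty_{M,N}&=\max_\Phi J(\Phi),\qquad
\gamma_{M,N}=\binom{M+N}{M}\frac{M^MN^N}{(M+N)^{M+N}}.
\end{align}
The critical point equations of \eqref{eq:J} are the usual equations of the deterministic equivalent, see \cite{ROBS08,Zh26}.

\begin{theorem}
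\label{Theorem:Exact}
For every channel \eqref{eq:Block} and every $P>0$,
\begin{equation}
\label{eq:Exact}
(1-\gamma_{M,N})\,C^\infty_{M,N}\leq C_{M,N}\leq\left(1+\frac1{1+\max(M,N)}\right)C^\infty_{M,N}.
\end{equation}
For each $\Phi$, the same inequalities hold between $J(\Phi)$ and the mutual information of the Gaussian input with covariance $\frac PN\Phi\otimes\I_N$. Moreover, for all $M$ and $N$,
\begin{equation*}
\sup\left|\frac{C_{M,N}}{C^\infty_{M,N}}-1\right|=\gamma_{M,N},
\end{equation*}
where the supremum is over $r$, $d$, $m$, the matrices $A_k$ and $P$. If $M=N$, it may be restricted to $r=d$.
\end{theorem}

By \cite[Ch.~10, Lemma~7]{MS77},
\begin{equation}
\label{eq:Stirling}
\sqrt{\frac{M+N}{8MN}}\leq\gamma_{M,N}\leq\sqrt{\frac{M+N}{2\pi MN}}.
\end{equation}
Since $C^\infty_{jM,jN}=jC^\infty_{M,N}$, it follows from \eqref{eq:Exact} that $C^\infty_{M,N}=\lim_jC_{jM,jN}/j$. Thus $C^\infty_{M,N}$ is the free capacity, and it equals $dN\,C(\bH)$ when $M=N$ and $r=d$.

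\begin{remark}
\label{Remark:Optimal}
For $M=N$, the extremal channels in the proof have $F^{\bH\bH^*}(0)=0$, while $F^{HH^*}(0)\geq\gamma_{N,N}-o(1)$ as $d\to\infty$. Since $\gamma_{N,N}\geq1/(2\sqrt N)$, the order $N^{-1/2}$ of $\kappa$ is optimal in Theorem \ref{Theorem:Capacity}; for \eqref{eq:CapacityError}, let $P\to\infty$. The selfadjoint matrix $\left(\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right)$ shows the same for Theorem \ref{Theorem:Kolmogorov}. We have not computed $c$, and we do not claim that the upper constant in \eqref{eq:Exact} is optimal.
\end{remark}

\section{Applications}
\label{Section:Applications}

\subsection{Block Gaussian channels}

Theorem \ref{Theorem:Exact} tells exactly how large the blocks must be. For example, the free capacity is accurate to ten percent for all block Gaussian channels with $N\times N$ blocks, at all powers, if and only if $N\geq32$. The error is asymmetric. The true capacity can fall short of the free one by a fraction of order $N^{-1/2}$, but it never exceeds it by more than the fraction $1/(N+1)$.

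Both dimensions of the blocks matter, because $\gamma_{1,N}=(N/(N+1))^N\to1/e$. Thus a channel with many i.i.d. groups of transmit antennas and an arbitrarily correlated receiver may deliver only about $1-1/e$ of the predicted capacity.

\subsection{Compound channels}

Theorem \ref{Theorem:Capacity} applies to compound channels, and also to channels such as $H_1H_2+H_1^*H_3$ in which a link is used twice or different hops are correlated.

One may ask whether the relative error is also uniformly small. It is not, even for two independent factors. Let $X_1,\ldots,X_n,Z_1,\ldots,Z_n$ be independent $N\times N$ matrices with i.i.d. circularly symmetric Gaussian entries. Define block Gaussian matrices by
\begin{equation*}
(H_1)_{i,(i',j)}=\delta_{ii'}X_j,\qquad(H_2)_{(i,j),j'}=\delta_{jj'}Z_i,
\end{equation*}
and pad them with zeros so that they have order $d=n^2$. The nonzero part of $H_1H_2$ is $(X_jZ_i)_{i,j=1}^n$. Its entries are
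\begin{equation*}
(X_jZ_i)_{ac}=\sum_{a',b,c'=1}^N\big(\delta_{aa'}(Z_i)_{bc'}\big)\big((X_j)_{a'b}\,\delta_{cc'}\big),
\end{equation*}
so its rank is at most $N^3$. The free model is a multiple of $\bH=n^{-1/2}(x_jz_i)_{i,j=1}^n$, with free standard circular variables $x_j,z_i$. Counting noncrossing pairings shows that the first two moments of $\bH\bH^*$ are $1$ and $2+1/n$. By the Cauchy--Schwarz inequality, at least one third of its spectral mass is off zero. The predicted multiplexing gain is therefore at least $nN/3$. As $P\to\infty$, the ratio of the true capacity to the free one has a limit of at most $3N^2/n$, which is arbitrarily small.

\subsection{Block Gaussian mixture channels}

A mixture channel is obtained by multiplying the blocks of a block Gaussian matrix by the entries of an independent random $d\times d$ matrix $A$. Its asymptotic capacity was left open in \cite{DP17}. Assume that the law of $A$ does not depend on $N$ and that $\E\Tr AA^*<\infty$. Given $A$, the channel is of the form \eqref{eq:Block}, and we write $J_A(\Phi)$ for the corresponding quantity \eqref{eq:J}. An optimal input has the form $\frac PN\Phi\otimes\I_N$ by \cite[Theorem~1]{DP17}. Applying Theorem \ref{Theorem:Exact} for fixed $\Phi$ and averaging over $A$, we find that \eqref{eq:Exact} holds with $\max_\Phi\E J_A(\Phi)$ in place of $C^\infty_{N,N}$. This quantity is proportional to $N$. Hence it gives the asymptotic capacity, with relative error at most $\binom{2N}{N}4^{-N}$.

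\appendices

\section{Notation}
\label{Appendix:Notation}

\begin{itemize}
\item[--] $\Tr$ and $\tr$: the unnormalized and the normalized trace;
\item[--] $\varphi$: the trace of the von Neumann algebra generated by the $s_k$, and $\tau=\tr\otimes\varphi$;
\item[--] $A>0$ and $A\geq B$: positive definiteness and the semidefinite order;
\item[--] $\Im A=(A-A^*)/2i$ and $|A|=(A^*A)^{1/2}$;
\item[--] $c_0,c_1,\ldots$: positive absolute constants.
\end{itemize}
Logarithms are natural, and a $d\times d$ matrix $b$ is identified with $b\otimes\I_N$ or $b\otimes1$ when needed.

\section{Proofs of the main results}
\label{Appendix:Proofs}

The labels (F1)--(F5) refer to Appendix \ref{Appendix:Free}.

\subsection{Gaussian pencils}

Theorem \ref{Theorem:Kolmogorov} rests on four lemmas. For a selfadjoint pencil, $n\in\N$ and $T>0$, let
\begin{equation*}
\mu_n(T)=\E\tr(1+T^2Y_n^2)^{-1},\qquad\mu_\infty(T)=\tau\big((1+T^2\bY^2)^{-1}\big).
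\end{equation*}
These numbers measure the mass within distance $1/T$ of zero. They are nonincreasing in $T$, while their products with $T^2$ are nondecreasing. We call the pencil \emph{normalized} if $\sum_{k\geq1}A_k^2\leq\I_d$. No condition is placed on $A_0$.

\begin{lemma}
\label{Lemma:Scaling}
Let $\bY$ be the free model of a selfadjoint pencil with $\int\log|y|\dd F^{\bY}(y)>-\infty$, and let $T\geq2$. There is a $d\times d$ matrix $b>0$ such that the pencil with coefficients $bA_kb$ is normalized and has $\mu_\infty(T)\leq2/T$.
\end{lemma}

\begin{IEEEproof}
For a $d\times d$ matrix $\Delta>0$, put ${\bf Z}=\Delta^{-1/2}\bY\Delta^{-1/2}$ and
\begin{equation*}
\Psi(\Delta)=\tau(\log|\bY-i\Delta|)-T^{-1}\tr\log\Delta.
\end{equation*}
By (F4), $\tau(\log|\bY-i\Delta|)=\tr\log\Delta+\frac12\tau(\log(1+{\bf Z}^2))$. This is at least $\tr\log\Delta$, and also at least $\tr\log\Delta+\tau(\log|{\bf Z}|)=\tau(\log|\bY|)$. Therefore
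\begin{equation*}
\Psi(\Delta)\geq(1-T^{-1})\max\{\tr\log\Delta,\ \tau(\log|\bY|)\}.
\end{equation*}
In particular, $\Psi$ is bounded below. Let $\epsilon>0$. On a sublevel set of $\Psi(\Delta)+\epsilon\tr\Delta^{-1}$, both $\tr\Delta^{-1}$ and $\tr\log\Delta$ are bounded above, so this set is compact. Let $\Delta_\epsilon$ be a minimizer. For every $\Delta>0$,
\begin{equation*}
\epsilon\tr\Delta_\epsilon^{-1}\leq\Psi(\Delta)-\inf\Psi+\epsilon\tr\Delta^{-1},
\end{equation*}
and hence $\epsilon\tr\Delta_\epsilon^{-1}\to0$ as $\epsilon\to0$. Fix $\epsilon$ such that $\Delta=\Delta_\epsilon$ satisfies $\epsilon\tr\Delta^{-1}\leq1/T$.

Let $R=({\rm id}\otimes\varphi)((\bY-i\Delta)^{-1})$ and $W=\Im R$. By (F4), the gradient of $\tau(\log|\bY-i\Delta|)$ with respect to $\Delta$ is $W$. At the minimizer we thus have
\begin{equation*}
W=T^{-1}\Delta^{-1}+\epsilon\Delta^{-2}.
\end{equation*}
Take $b=(T\Delta)^{-1/2}$, so that $b^2\leq W$. Write $R=W^{1/2}(S+i)W^{1/2}$ with $S$ selfadjoint. By (F3),
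\begin{equation*}
\Delta+\sum_{k\geq1}A_kWA_k=-\Im R^{-1}=W^{-1/2}(1+S^2)^{-1}W^{-1/2}\leq W^{-1}\leq b^{-2}.
\end{equation*}
It follows that $\sum_{k\geq1}A_kb^2A_k\leq b^{-2}$, that is, $\sum_{k\geq1}(bA_kb)^2\leq\I_d$. Finally, $Tb\bY b={\bf Z}$ and
\begin{equation*}
\tau\big((1+{\bf Z}^2)^{-1}\big)=\tau\big(\Im({\bf Z}-i)^{-1}\big)=\tr\Delta W=T^{-1}+\epsilon\tr\Delta^{-1}\leq2/T.
\end{equation*}
\end{IEEEproof}

The next lemma is the genus expansion. The bound on its coefficients is of the type found by Buchholz \cite{Bu01}.

\begin{lemma}
\label{Lemma:Genus}
For a normalized pencil and $t\in\R$, there is an even entire function $\chi(t,\cdot)$, continuous jointly in both variables, such that $\chi(t,1/n)=\E\tr e^{itY_n}$ for all $n\in\N$ and $\chi(t,0)=\tau(e^{it\bY})$. Moreover,
\begin{align}
\label{eq:Growth}|\chi(t,x)|&\leq e^{2|t|+t^2|x|}&&(x\in\C,\ |x|\leq1),\\
\label{eq:Small}|\chi(t,1/n)-\chi(t,0)|&\leq t^4/n^2&&(|t|\leq1).
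\end{align}
\end{lemma}

\begin{IEEEproof}
Let $X=\sum_{k\geq1}A_k\otimes G_k$. The term of order $l$ in the Dyson series of $e^{itY_n}$ is $(it)^l/l!$ times an average of products $U_0XU_1\cdots XU_l$. Here the $U_j$ are $d\times d$ unitary matrices of the form $e^{it_jA_0}$, and the average does not depend on $n$. The series is dominated by $e^{|t|\|X\|}$, which is integrable. By (F1), $\E\tr e^{itY_n}$ is the value at $x=1/n$ of
\begin{equation*}
\chi(t,x)=\sum_{l\geq0}\frac{(it)^{2l}}{(2l)!}\sum_\pi w_\pi(t)\,x^{2g(\pi)},
\end{equation*}
and $\tau(e^{it\bY})$ is the value at $x=0$. In this formula $\pi$ ranges over the pairings of $2l$ points, and $w_\pi(t)$ is an average of normalized traces of sums
\begin{equation}
\label{eq:Pairing}
\sum U_0A_{k_1}U_1\cdots A_{k_{2l}}U_{2l},
\end{equation}
taken over the indices $k_j\geq1$ that agree on each pair of $\pi$.

The map $v\mapsto\sum_{k\geq1}A_kv\otimes e_k$ from $\C^d$ to $\C^d\otimes\C^m$ is a contraction. Read \eqref{eq:Pairing} from right to left. At the first point of each pair apply this map, creating a new tensor factor, and at the second point apply its adjoint to that factor. This writes \eqref{eq:Pairing} as a product of contractions, so $|w_\pi(t)|\leq1$.

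There are $(2l)!/(2^ll!)$ pairings, and $2g(\pi)\leq l$. Hence the series converges locally uniformly. Since $g(\pi)>0$ requires $l\geq2$, we also obtain \eqref{eq:Small}. For $0<|x|\leq1$ let $n=\lfloor1/|x|\rfloor$, so that $|x|\leq1/n\leq2|x|$. Comparing the series term by term gives $|\chi(t,x)|\leq\E\tr e^{|t|G}$ for a GUE matrix $G$ of size $n$. Now (F2) gives \eqref{eq:Growth}.
\end{IEEEproof}

The following lemma is a weighted form of the interpolation estimates in \cite{CGH}. We give a direct proof.

\begin{lemma}
\label{Lemma:Interpolation}
Let $T\geq1$ and let $h$ be an even entire function. Suppose that $|h(x)|\leq e^{4T}$ for all complex $|x|\leq1/T$, and that $|h(1/n)|\leq1+T^2/n$ for all $n\in\N$. Then
\begin{equation*}
|h(1/n)-h(0)|\leq c_1T^4/n^2\qquad\text{for all }n\geq T^2.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $\sigma(z)=\sin(z)/z$ and $f(x)=\frac12h(x)\sigma(T^2x)$. Then $|f(1/n)|\leq1$ for all $n$, hence $|f(0)|\leq1$, and $|f(x)|\leq e^{5T}$ for $|x|\leq1/T$. Write $f(x)=f(0)+x^2q(x^2)$ with $q$ entire. Thus $|q(n^{-2})|\leq2n^2$ for all $n$, and $|q(\zeta)|\leq2T^2e^{5T}$ for $|\zeta|=T^{-2}$.

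Put $\nu=\lceil5T\rceil$, $n_1=\nu^2$, and $n_j=\lfloor(j-1)n_{j-1}/j\rfloor$ for $2\leq j\leq\nu$. The sequence $jn_j$ is nonincreasing and drops by at most $j-1$ at step $j$, so $\nu^2/2\leq jn_j\leq\nu^2$. The nodes $z_j=n_j^{-2}$ therefore satisfy
\begin{equation*}
z_j/j^2\text{ is nondecreasing},\qquad z_j\leq\frac4{\nu^2}\leq\frac1{4T^2},\qquad|q(z_j)|\leq\frac{2\nu^4}{j^2}.
\end{equation*}
For $0\leq z\leq z_1$, the $j$th Lagrange polynomial of these nodes has absolute value
\begin{equation*}
\prod_{i\neq j}\frac{z_i-z}{|z_i-z_j|}\leq\prod_{i\neq j}\frac1{|1-z_j/z_i|}\leq\prod_{i\neq j}\frac1{|1-j^2/i^2|}=\frac{2(\nu!)^2}{(\nu-j)!\,(\nu+j)!}\leq2.
\end{equation*}
So the interpolating polynomial of $q$ is bounded by $7\nu^4$ at $z$. By Hermite's formula, the remainder is
\begin{equation*}
\frac1{2\pi i}\oint_{|\zeta|=T^{-2}}\frac{q(\zeta)}{\zeta-z}\prod_{j=1}^\nu\frac{z-z_j}{\zeta-z_j}\dd\zeta,
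\end{equation*}
and its absolute value is at most $\frac43\cdot2T^2e^{5T}3^{-\nu}\leq3T^2$. Hence $|q(n^{-2})|\leq8\nu^4$ for $n\geq\nu^2$. For $n<\nu^2$ the same bound follows from $|q(n^{-2})|\leq2n^2$. We conclude that $|f(1/n)-f(0)|\leq8\nu^4/n^2$ for all $n$. To finish, note that $\nu\leq6T$, that $h(0)=2f(0)$, and that for $n\geq T^2$,
\begin{equation*}
|h(1/n)-2f(1/n)|\leq2\,|1-\sigma(T^2/n)|\leq T^4/n^2.
\end{equation*}
\end{IEEEproof}

\begin{lemma}
\label{Lemma:Bootstrap}
There is an absolute constant $a\geq1$ such that, for every normalized pencil, every $T_0\geq1$ and every $N\geq aT_0^2$,
\begin{equation*}
|\E\tr\sgn Y_N-\tau(\sgn\bY)|\leq c_2\left(T_0^{-2}+\mu_\infty(T_0)\right).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We may assume that $c_1\geq1$. Let $a\geq1$, to be chosen below, and put
\begin{equation*}
B=\max\left\{1,\ \sup\{T^2\mu_n(T):0<T\leq T_0,\ n\geq aT^2\}\right\}.
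\end{equation*}
This is finite because $\mu_n\leq1$. If $T\leq T_0$ and $n<aT^2$, then $\mu_n(T)\leq\mu_n(\sqrt{n/a})\leq aB/n$. Hence
\begin{equation}
\label{eq:Apriori}
\mu_n(T)\leq\frac{aB}{T^2}\left(1+\frac{T^2}n\right)\qquad\text{for all }n\in\N\text{ and }0<T\leq T_0.
\end{equation}

Call a real function $u$ admissible if $|u(y)|\leq1/(1+y^2)$ and $u(y)=\int_{-1}^1e^{ity}\hat u(t)\dd t$ with $\int|\hat u|\leq1$. We claim that every admissible $u$ satisfies
\begin{equation}
\label{eq:OneScale}
|\E\tr u(TY_n)-\tau(u(T\bY))|\leq c_1aB\,\frac{T^2}{n^2}\qquad(0<T\leq T_0,\ n\geq T^2).
\end{equation}
For $T\leq1$ this follows from \eqref{eq:Small}. For $T\geq1$ consider the even entire function
\begin{equation*}
h(x)=\frac{T^2}{aB}\int_{-1}^1\chi(Tt,x)\,\hat u(t)\dd t.
\end{equation*}
By \eqref{eq:Growth}, $|h(x)|\leq T^2e^{3T}\leq e^{4T}$ for $|x|\leq1/T$. By \eqref{eq:Apriori}, $|h(1/n)|\leq1+T^2/n$ for all $n$. Lemma \ref{Lemma:Interpolation} now gives \eqref{eq:OneScale}.

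The function
\begin{equation*}
\frac{y-\sin y}{y^3}=\frac14\int_{-1}^1(1-|t|)^2e^{ity}\dd t
\end{equation*}
is positive and is asymptotic to $y^{-2}$ at infinity. So a multiple of it is admissible and is bounded below by $c_0/(1+y^2)$. For $T\leq T_0$ and $n\geq aT^2$, inequality \eqref{eq:OneScale} applied to this multiple gives
\begin{equation*}
c_0T^2\mu_n(T)\leq T^2\mu_\infty(T)+\frac{c_1B}a\leq T_0^2\mu_\infty(T_0)+\frac{c_1B}a.
\end{equation*}
The constants $c_0$ and $c_1$ do not depend on $a$. Choose $a=\max\{1,2c_1/c_0\}$ and take the supremum over $T$ and $n$. Since $B$ is finite, we obtain
\begin{equation}
\label{eq:B}
B\leq\max\{1,\ 2T_0^2\mu_\infty(T_0)/c_0\}.
\end{equation}

It remains to decompose the sign function. Fix a smooth even function $\omega$, supported in $[-1,1]$ and equal to $1/\pi$ near zero, and let $v(y)=\int\omega(t)\sin(ty)\,t^{-1}\dd t$. Then $v$ is odd and $v'$ is a Schwartz function with integral $2$. Hence $|\sgn y-v(y)|\leq c_3/(1+y^2)$. The function
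\begin{equation*}
u(y)=v(y)-v(y/2)=\int_{-1}^1e^{ity}\,\frac{\omega(t)-\omega(2t)}{it}\dd t
\end{equation*}
is a fixed multiple of an admissible function. Also $v(T_0y)=\sum_{j\geq0}u(2^{-j}T_0y)$, with bounded partial sums. Summing \eqref{eq:OneScale} over these scales,
\begin{equation*}
|\E\tr\sgn Y_N-\tau(\sgn\bY)|\leq c_3\big(\mu_N(T_0)+\mu_\infty(T_0)\big)+c_4aB\,\frac{T_0^2}{N^2}.
\end{equation*}
Since $N\geq aT_0^2$, both $\mu_N(T_0)$ and $aBT_0^2/N^2$ are at most $B/T_0^2$. The lemma follows from \eqref{eq:B}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Theorem:Kolmogorov}]
Let $T_0=\sqrt{N/a}$. By taking $c\geq2\sqrt a$ we may assume that $T_0\geq2$. For Lebesgue almost every $x$, the integral $\int\log|y-x|\dd F^{\bY}(y)$ is finite, by Fubini's theorem, and $x$ is an atom of neither distribution. Fix such an $x$. Apply Lemma \ref{Lemma:Scaling} to $\bY-x$ with $T=T_0$, and then Lemma \ref{Lemma:Bootstrap} to the pencil $b(Y_N-x)b$. By (F5),
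\begin{align*}
2\left|F^{Y_N}(x)-F^{\bY}(x)\right|&=\left|\E\tr\sgn\big(b(Y_N-x)b\big)-\tau\big(\sgn(b(\bY-x)b)\big)\right|\\
&\leq c_2(T_0^{-2}+2T_0^{-1})\leq3c_2\sqrt{a/N}.
\end{align*}
Right continuity extends the bound to every $x$.
\end{IEEEproof}

\subsection{Polynomial channels}

We use the standard linearization of a polynomial by a Schur complement, as in \cite{HT05,BMS17}.

\begin{IEEEproof}[Proof of Theorem \ref{Theorem:Capacity}]
Fix $\Phi$, absorb $\Phi^{1/2}$ into the last factor of each product, and call the resulting matrix $K$. A product $Y_1\cdots Y_p$ of pencils equals $\alpha D^{-1}\beta$. Here $\alpha$ is the block row $(\I,0,\ldots,0)$, $\beta$ is the block column with entries $0,\ldots,0,Y_p$, and $D$ is the $p\times p$ block matrix with $\I$ on the diagonal, $-Y_1,\ldots,-Y_{p-1}$ just above it, and zeros elsewhere. Taking the direct sum of the matrices $D$ and concatenating the rows $\alpha$ and the columns $\beta$, we get $K=\alpha D^{-1}\beta$ with $D$ invertible and of order $Ld$. For $x\geq0$ consider the selfadjoint pencil of order $2(L+1)d$ given by
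\begin{equation*}
\Lambda_N=\begin{pmatrix}-\sqrt x&0&\alpha&0\\0&-\sqrt x&0&\beta^*\\\alpha^*&0&0&-D^*\\0&\beta&-D&0\end{pmatrix}.
\end{equation*}
By the Schur complement formula, it is congruent to
\begin{equation*}
\begin{pmatrix}-\sqrt x&K\\K^*&-\sqrt x\end{pmatrix}\oplus\begin{pmatrix}0&-D^*\\-D&0\end{pmatrix}.
\end{equation*}
The positive eigenvalues of the first summand correspond to the eigenvalues of $KK^*$ above $x$. The second summand is invertible and unitarily equivalent to its negative, so exactly half of its eigenvalues are positive. By (F5),
\begin{equation*}
2(L+1)\left(1-F^{\Lambda_N}(0)\right)=1-F_N^\Phi(x)+L.
\end{equation*}
The same argument applies to the free models. Theorem \ref{Theorem:Kolmogorov} thus gives $|F_N^\Phi(x)-F^\Phi(x)|\leq\kappa$.

For $F=F_N^\Phi$ and for $F=F^\Phi$ we have
\begin{equation*}
\int\log(1+Px)\dd F(x)=\int_0^\infty\frac{P\,(1-F(x))}{1+Px}\dd x.
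\end{equation*}
Split the last integral at $x_0=\rho/(\kappa P)$. The two integrals over $[0,x_0]$ differ by at most $\kappa\log(1+\rho/\kappa)$. Each integral over $(x_0,\infty)$ lies between $0$ and $\rho/(1+Px_0)\leq\kappa$. Hence, for every $\Phi$, the mutual information per antenna is within the right side of \eqref{eq:CapacityError} of its free counterpart.

Finally, we argue as in \cite[Theorem~1]{DP17}. The law of $H_{dN}$ is invariant under conjugation by $\I_d\otimes U$ for every unitary $U$. So the concave function $Q\mapsto\E\log\det(\I+PH_{dN}QH_{dN}^*)$ is invariant under the same conjugations. Averaging an optimal $Q$ over the Haar measure gives an optimal covariance of the form $\frac1N\Phi\otimes\I_N$. Both remaining claims now follow by maximizing over $\Phi$.
\end{IEEEproof}

\subsection{Block Gaussian channels}

We need two more lemmas, and the elementary identity
\begin{equation}
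\label{eq:Legendre}
\log\det(\I+S)=\min_{V>0}\{\psi(V)+\Tr VS\}\qquad(S\geq0),
\end{equation}
in which the minimum is attained at $V=(\I+S)^{-1}$.

\begin{lemma}
\label{Lemma:Walk}
Let $f(p,q)$ be defined for integers $0\leq p\leq M$ and $0\leq q\leq N$, with $f=0$ when $pq=0$. Let $J\in\R$, and suppose that for all $p,q\geq1$,
\begin{equation}
\label{eq:Generator}
M\big(f(p,q)-f(p-1,q)\big)+N\big(f(p,q)-f(p,q-1)\big)\geq J.
\end{equation}
Then $f(M,N)\geq(1-\gamma_{M,N})J$. The same holds with both inequalities reversed.
\end{lemma}

\begin{IEEEproof}
Let $n=M+N$ and $\alpha=M/n$. Starting from $(M,N)$, toss a coin that shows heads with probability $\alpha$. Lower $p$ by one on heads and $q$ by one on tails. Let $t_1$ be the time of the $M$th head and $t_2$ the time of the $N$th tail. Iterating \eqref{eq:Generator} gives $f(M,N)\geq(J/n)\,\E\min(t_1,t_2)$.

Exactly one of $t_1,t_2$ is less than $n$, and $\E t_1=\E t_2=n$. Let $S$ be the number of heads in the first $n$ tosses, which has mean $M$. Then
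\begin{align*}
n-\E\min(t_1,t_2)&=\E(n-t_1)_++\E(n-t_2)_+=\E(t_1-n)_++\E(t_2-n)_+\\
&=\frac{\E(M-S)_+}\alpha+\frac{\E(S-M)_+}{1-\alpha}=\frac{\E(M-S)_+}{\alpha(1-\alpha)}.
\end{align*}
The probabilities $b_j={\mathbf P}(S=j)$ satisfy $(M-j)b_j=(1-\alpha)((j+1)b_{j+1}-jb_j)$. Summing over $j<M$ gives de Moivre's identity $\E(M-S)_+=(1-\alpha)Mb_M$. Since $b_M=\gamma_{M,N}$, we get $\E\min(t_1,t_2)=n(1-\gamma_{M,N})$. For the last claim, replace $f$ and $J$ by $-f$ and $-J$.
\end{IEEEproof}

For $\lambda\geq0$, define $\beta_0=\max(1,\lambda)$, $\beta_{j+1}=\beta_je^{\lambda/\beta_j}$ and $e_n(\lambda)=\log\beta_n$.

\begin{lemma}
\label{Lemma:Upper}
Let $h_1,\ldots,h_n$ be i.i.d. random matrices with finite second moments. Let $V>0$ and $\Delta=\E h_1Vh_1^*$. Then
\begin{equation}
\label{eq:Peeling}
\E\log\det\Big(\I+\sum_{j=1}^nh_jh_j^*\Big)\leq n\psi(V)+\Tr e_n(\Delta).
\end{equation}
Furthermore,
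\begin{equation}
\label{eq:Scalar}
e_n(\lambda)\leq\frac{n+2}{n+1}\log(1+n\lambda)\quad(n\geq2),\qquad
e_1(\lambda)\leq2\log(1+\lambda)-\frac\lambda{2(1+\lambda)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $B_j=\beta_j(\Delta)$, and let $S\geq0$ be fixed. By \eqref{eq:Legendre},
\begin{equation*}
\E\log\det(B_j+S+h_1h_1^*)\leq\psi(V)+\log\det(B_j+S)+\Tr\Delta(B_j+S)^{-1}.
\end{equation*}
Expanding in principal minors of $S$, in a basis that diagonalizes $\Delta$, shows that $\det(B_je^{z\Delta B_j^{-1}}+S)$ is a nonnegative combination of exponentials of $z$. Its logarithm is therefore convex in $z$, with derivative $\Tr\Delta(B_j+S)^{-1}$ at $z=0$. So the right side above is at most $\psi(V)+\log\det(B_{j+1}+S)$. Starting from $\I\leq B_0$ and removing the $h_j$ one at a time, we obtain \eqref{eq:Peeling}.

For $0<\lambda\leq1$ let $x_j=\lambda/\beta_j$, so that $x_0=\lambda$ and $x_{j+1}=x_je^{-x_j}$. Since $\beta_j\geq1+j\lambda$,
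\begin{equation*}
1-\lambda e_n'(\lambda)=\frac{{\rm d}\log x_n}{{\rm d}\log\lambda}=\prod_{j=0}^{n-1}(1-x_j)\geq\frac{1-\lambda}{1+(n-1)\lambda}.
\end{equation*}
Let $n\geq2$ and $\epsilon=1/(n+1)$. Integration gives $e_n(\lambda)\leq\frac n{n-1}\log(1+(n-1)\lambda)$ for $\lambda\leq1$. For $\lambda\geq1$ we have $e_n(\lambda)=e_n(1)+\log\lambda\leq\log(n\lambda)+\frac{\log n}{n-1}$. On the other hand,
\begin{equation*}
\min_{z>0}\{(1+\epsilon)\log(1+z)-\log z\}=(1+\epsilon)\log(1+\epsilon)-\epsilon\log\epsilon\geq\frac{1+\log(n+1)}{n+1}\geq\frac{\log n}{n-1}.
\end{equation*}
The last step is checked directly for $n=2,3$, and follows from $2\log n\leq n-1$ for $n\geq4$. This proves the first bound in \eqref{eq:Scalar} for $\lambda\geq1$. It also shows that
\begin{equation*}
(1+\epsilon)\log(1+n\lambda)-\tfrac n{n-1}\log(1+(n-1)\lambda)
\end{equation*}
is nonnegative at $\lambda=1$. This function vanishes at $0$, and its derivative can change sign only from positive to negative. Hence it is nonnegative on $[0,1]$.

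Now let $n=1$. For $\lambda\leq1$ we have $e_1(\lambda)=\lambda$, and the claim follows from $\log(1+\lambda)\geq2\lambda/(2+\lambda)$. For $\lambda\geq1$ we have $e_1(\lambda)=1+\log\lambda$. With $y=(\lambda-1)/(\lambda+1)$, the claim reads $\frac54+\frac y4+\log(1-y^2)\leq\log4$. The left side is at most $\frac54+\frac y4-y^2\leq\frac54+\frac1{64}<\log4$.
\end{IEEEproof}

The lower bound in Theorem \ref{Theorem:Exact} compares blocks of different shapes, a device that Derksen and Makam \cite{DM17} used for ranks. The extremal coefficients are those of their examples in \cite{DM18}.

\begin{IEEEproof}[Proof of Theorem \ref{Theorem:Exact}]
The law of $H$ is invariant under right multiplication by $\I_d\otimes U$. Averaging as before, an optimal input has the form $\frac PN\Phi\otimes\I_N$. So it suffices to prove \eqref{eq:Exact} for fixed $\Phi$. Absorb $\sqrt{P/N}\,\Phi^{1/2}$ into the $A_k$, and write $\eta=\eta_\Phi$, $J=J(\Phi)$ and $\mathcal I=\E\log\det(\I+HH^*)$.

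\emph{Lower bound.} For $s>0$ let $K=\sqrt s\sum_kA_k\otimes X_k$, where the $X_k$ now have size $p\times q$, and put
\begin{equation*}
\mathcal I(p,q,s)=\E\log\det(\I+KK^*),\qquad\theta=s\,\partial_s\mathcal I(p,q,s)\geq0.
\end{equation*}
Let $U_i$ be the compression of $(\I+KK^*)^{-1}$ to $\C^r\otimes e_i$, and let $V_j$ be the compression of $(\I+K^*K)^{-1}$ to $\C^d\otimes e_j$. By exchangeability, $\theta=p\,\E\Tr(\I-U_1)=q\,\E\Tr(\I-V_1)$. Jacobi's formula for the minors of an inverse then gives
\begin{align*}
\E\psi(U_1)&=\mathcal I(p,q,s)-\mathcal I(p-1,q,s)-\theta/p,\\
\E\psi(V_1)&=\mathcal I(p,q,s)-\mathcal I(p,q-1,s)-\theta/q.
\end{align*}
For $\phi=\log\det(\I+K^*K)$ and $z=(X_k)_{ij}$, Gaussian integration by parts gives
\begin{equation*}
\E z\,\partial_z\phi=\E\partial_{\bar z}\partial_z\phi=s\,\E\Tr U_iA_kV_jA_k^*.
\end{equation*}
Summing over $k,i,j$, we get $\theta=pqs\,\E\Tr U_1\eta(V_1)$. Now insert the random pair $(U_1,V_1)$ in \eqref{eq:J} and take expectations. With $n=M+N$,
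\begin{equation}
\label{eq:Cavity}
J+\theta\left(\frac Mp+\frac Nq-\frac{MN}{pqs}\right)\leq n\,\mathcal I(p,q,s)-M\,\mathcal I(p-1,q,s)-N\,\mathcal I(p,q-1,s).
\end{equation}

Define $f(p,q)=\mathcal I(p,q,n/(p+q))$ for $p,q\geq1$, and $f=0$ when $pq=0$. Then $f(M,N)=\mathcal I$. Given $p,q\geq1$, put $u=1/(p+q-1)$ and $\alpha=M/n$, and apply \eqref{eq:Cavity} with $s=nu$. Since $\mathcal I(p,q,s)$ is convex in $\log s$, we have $f(p,q)\geq\mathcal I(p,q,s)-\theta\log(1+u)$. The left side of \eqref{eq:Generator} is therefore at least
\begin{equation*}
J+n\theta\left(\frac\alpha p+\frac{1-\alpha}q-\frac{\alpha(1-\alpha)}{pqu}-\log(1+u)\right).
\end{equation*}
The first three terms in the bracket form a quadratic in $\alpha$, whose minimum is $u(1-\frac1{4pq})$. Since $pq\geq1/u$ and $u\leq1$, this minimum is at least $u-u^2/4\geq\log(1+u)$. Thus \eqref{eq:Generator} holds, and Lemma \ref{Lemma:Walk} gives $\mathcal I\geq(1-\gamma_{M,N})J$.

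\emph{Upper bound.} Let $(U,V)$ attain the minimum in \eqref{eq:J}, and let $\lambda_1,\ldots,\lambda_r$ be the eigenvalues of $\eta(V)$. By \eqref{eq:Legendre}, $U=(\I+N\eta(V))^{-1}$ and $J=N\psi(V)+M\sum_i\log(1+N\lambda_i)$. Apply Lemma \ref{Lemma:Upper} to the restrictions $h_j$ of $H$ to $\C^d\otimes e_j$, for which $\Delta=\eta(V)\otimes\I_M$. We obtain
\begin{equation*}
\mathcal I\leq N\psi(V)+M\sum_ie_N(\lambda_i).
\end{equation*}
Replacing $H$ by $H^*$ exchanges $(M,U)$ and $(N,V)$ and changes neither $\mathcal I$ nor $J$. So we may assume that $N\geq M$. If $N\geq2$, then \eqref{eq:Scalar} gives the claim. If $M=N=1$, we may assume instead that $\psi(U)\leq\psi(V)$. Since $\psi(U)=\sum_i(\log(1+\lambda_i)-\lambda_i/(1+\lambda_i))$, inequality \eqref{eq:Scalar} gives
\begin{equation*}
\mathcal I\leq\psi(V)+\tfrac12\psi(U)+\tfrac32\sum_i\log(1+\lambda_i)\leq\tfrac32J.
\end{equation*}
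This proves \eqref{eq:Exact}. By \eqref{eq:Stirling}, $\gamma_{M,N}\geq1/(2\sqrt{\max(M,N)})\geq1/(1+\max(M,N))$. Hence the relative error never exceeds $\gamma_{M,N}$.

\emph{Optimality.} For a large integer $j$, let $m=j(M+N)-1$ and $l=jM-1$. Let $A_k:\bigwedge^l\C^m\to\bigwedge^{l+1}\C^m$ be the exterior product with $e_k$. Then $d=\binom ml$, $r=\binom m{l+1}$ and $Mr=Nd$. Also $\sum_kA_kA_k^*=(l+1)\I_r$ and $\sum_kA_k^*A_k=(m-l)\I_d$.

For $\Phi=\I_d/d$, the map $N\eta_\Phi$ is $wP$ times a unital positive map that multiplies traces by $r/d$, where $w=(l+1)/d$. By Jensen's inequality, $\log\det(N\eta_\Phi(V))\geq r\log(wP)+\frac rd\log\det V$. Together with \eqref{eq:Legendre} and $Mr=Nd$, this gives
\begin{equation}
\label{eq:FullGain}
C^\infty_{M,N}\geq Nd\,(\log(wP)-1).
\end{equation}
Let $f(p,q)$ now denote the almost sure rank of the channel with these coefficients and $p\times q$ blocks. Then $C_{M,N}\leq f(M,N)\log P+O(1)$ as $P\to\infty$. It therefore suffices to prove that
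\begin{equation}
\label{eq:Rank}
f(M,N)\leq(1-\gamma_{M,N}+o(1))\,Nd\qquad(j\to\infty).
\end{equation}

Fix $1\leq p\leq M$ and $1\leq q\leq N$. The channel matrix acts by $(\omega_b)_{b\leq q}\mapsto(\sum_b\xi_{ab}\wedge\omega_b)_{a\leq p}$, where the vectors $\xi_{ab}=\sum_k(X_k)_{ab}e_k$ are almost surely linearly independent. A change of basis does not affect ranks, so we may take them to be orthonormal. Identify their span $E$ with $\C^p\otimes\C^q$. Let $\mathcal K$ be the projection of the kernel of this matrix onto the last coordinate, and let $\mathcal K'$ be the corresponding space for the adjoint. Then
\begin{equation}
\label{eq:Dimensions}
\dim\mathcal K=d-f(p,q)+f(p,q-1),\qquad\dim\mathcal K'=r-f(p,q)+f(p-1,q).
\end{equation}

By skew Howe duality \cite[Section~4.1]{Ho95}, $\bigwedge E=\bigoplus_\lambda W_\lambda$. Here $\lambda$ ranges over the Young diagrams in the $p\times q$ rectangle, and $W_\lambda$ is spanned by the translates of $\xi_\lambda=\bigwedge_{(a,b)\in\lambda}\xi_{ab}$ under $\mathcal U(p)\times\mathcal U(q)$. The translates by any dense subset of this group already span $W_\lambda$. There are two cases.
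\begin{itemize}
\item[a)] The first column of $\lambda$ is full. A translate $\omega$ of $\xi_\lambda$ is then annihilated by the exterior product with every vector of $\C^p\otimes x$, for some $x\in\C^q$. For a dense set of group elements, $x_q\neq0$. For $\omega'\in\bigwedge^{l-|\lambda|}E^\perp$, the vector $(x_b\,\omega\wedge\omega')_b$ lies in the kernel. Hence $W_\lambda\otimes\bigwedge^{l-|\lambda|}E^\perp\subset\mathcal K$.
\item[b)] The last row of $\lambda$ is empty. A translate $\omega$ of $\xi_\lambda$ is then annihilated by the contraction with every vector of $y\otimes\C^q$, for some $y\in\C^p$. For a dense set of group elements, $y_p\neq0$. The vectors $(\overline{y_a}\,\omega\wedge\omega')_a$ lie in the kernel of the adjoint. Hence $W_\lambda\otimes\bigwedge^{l+1-|\lambda|}E^\perp\subset\mathcal K'$.
\end{itemize}
Let $\alpha=M/(M+N)$. As $j\to\infty$, both $\binom{m-pq}{l-i}/d$ and $\binom{m-pq}{l+1-i}/r$ tend to $\alpha^i(1-\alpha)^{pq-i}$. Since $\sum_{|\lambda|=i}\dim W_\lambda=\binom{pq}i$, we conclude that
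\begin{equation*}
\frac{\dim\mathcal K}d+\frac{\dim\mathcal K'}r\geq1-o(1).
\end{equation*}
Multiply by $Nd=Mr$ and use \eqref{eq:Dimensions}. This shows that the left side of \eqref{eq:Generator} is at most $(1+o(1))Nd$, and Lemma \ref{Lemma:Walk} gives \eqref{eq:Rank}.
\end{IEEEproof}

For $M=N$, inequality \eqref{eq:FullGain} says that the free model has full multiplexing gain, that is, $F^{\bH\bH^*}(0)=0$. Together with \eqref{eq:Rank}, this proves Remark \ref{Remark:Optimal}.

\section{Free probability theory}
\label{Appendix:Free}

We refer to \cite{NS06} for background. The following standard facts are used above.

\begin{itemize}
\item[(F1)] \emph{Genus expansion} \cite[Lecture~22]{NS06}. For independent GUE matrices of size $n$,
\begin{equation*}
\E\tr(G_{k_1}\cdots G_{k_{2l}})=\sum_\pi n^{-2g(\pi)},
\end{equation*}
where $\pi$ ranges over the pairings that join only equal indices. The integer $0\leq g(\pi)\leq l/2$ depends only on $\pi$ and vanishes exactly when $\pi$ is noncrossing. The terms with $g(\pi)=0$ add up to $\varphi(s_{k_1}\cdots s_{k_{2l}})$. Moments of odd order vanish.

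\item[(F2)] \emph{Exponential moments} \cite[Section~3]{HT03}. A GUE matrix $G$ of size $n$, with entries of variance $1/n$, satisfies $\E\tr e^{tG}\leq e^{2t+t^2/(2n)}$ for $t\geq0$.

\item[(F3)] \emph{The fixed point equation} \cite{HRS07}. For a selfadjoint pencil and $\Delta>0$, the matrix $R=({\rm id}\otimes\varphi)((\bY-i\Delta)^{-1})$ has $\Im R>0$ and satisfies $R^{-1}=A_0-i\Delta-\sum_{k\geq1}A_kRA_k$.

\item[(F4)] \emph{The Fuglede--Kadison determinant} \cite{FK52}. Let $\tau(\log|{\bf X}|)=\int\log y\dd F^{|{\bf X}|}(y)\in[-\infty,\infty)$. Then $\tau(\log|{\bf XX}'|)=\tau(\log|{\bf X}|)+\tau(\log|{\bf X}'|)$. At an invertible ${\bf X}$, the derivative of $\tau(\log|{\bf X}|)$ in the direction ${\bf X}'$ is the real part of $\tau({\bf X}^{-1}{\bf X}')$.

\item[(F5)] \emph{The law of inertia.} If ${\bf X}$ is selfadjoint and ${\bf S}$ is invertible, then the distributions of ${\bf X}$ and ${\bf S}^*{\bf XS}$ give the same mass to $(0,\infty)$, and the same mass to $(-\infty,0)$. The proof for matrices applies in any finite von Neumann algebra. Indeed, ${\bf S}^{-1}$ maps the positive spectral subspace of ${\bf X}$ onto a subspace of the same trace, which meets the nonpositive spectral subspace of ${\bf S}^*{\bf XS}$ trivially. This gives one inequality, and the others follow by symmetry.
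\end{itemize}

\begin{thebibliography}{99}

\bibitem{Te99}
E.~Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol.~10, no.~6, pp. 585--595, 1999.

\bibitem{HLN07}
W.~Hachem, P.~Loubaton, and J.~Najim, ``Deterministic equivalents for certain functionals of large random matrices,'' \emph{Ann. Appl. Probab.}, vol.~17, no.~3, pp. 875--930, 2007.

\bibitem{ROBS08}
R.~Rashidi~Far, T.~Oraby, W.~Bryc, and R.~Speicher, ``On slow-fading MIMO systems with nonseparable correlation,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~2, pp. 544--553, 2008.

\bibitem{DP17}
M.~Diaz and V.~P\'erez-Abreu, ``On the capacity of block multiantenna channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, no.~8, 2017.

\bibitem{HRS07}
J.~W. Helton, R.~Rashidi~Far, and R.~Speicher, ``Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints,'' \emph{Int. Math. Res. Not.}, no.~22, 2007.

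\bibitem{BMS17}
S.~T. Belinschi, T.~Mai, and R.~Speicher, ``Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem,'' \emph{J. Reine Angew. Math.}, vol. 732, pp. 21--53, 2017.

\bibitem{Zh26}
Z.~Zhuang, A.~Tang, X.~Zhang, D.~Xu, and S.~Song, ``A unified framework for characterizing general MIMO channels,'' arXiv:2610.08932, 2026.

\bibitem{HT05}
U.~Haagerup and S.~Thorbj\o rnsen, ``A new application of random matrices: ${\rm Ext}(C^*_{\rm red}(F_2))$ is not a group,'' \emph{Ann. of Math.}, vol. 162, pp. 711--775, 2005.

\bibitem{BBH23}
A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol. 234, pp. 419--487, 2023.

\bibitem{CGTH}
C.-F. Chen, J.~Garza-Vargas, J.~A. Tropp, and R.~van Handel, ``A new approach to strong convergence,'' arXiv:2405.16026, 2024.

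\bibitem{CGH}
C.-F. Chen, J.~Garza-Vargas, and R.~van Handel, ``A new approach to strong convergence II. The classical ensembles,'' arXiv:2412.00593, 2024.

\bibitem{BM20}
M.~Banna and T.~Mai, ``H\"older continuity of cumulative distribution functions for noncommutative polynomials under finite free Fisher information,'' \emph{J. Funct. Anal.}, vol. 279, no.~8, 2020.

\bibitem{EKN20}
L.~Erd\H os, T.~Kr\"uger, and Y.~Nemish, ``Local laws for polynomials of Wigner matrices,'' \emph{J. Funct. Anal.}, vol. 278, no.~12, 2020.

\bibitem{Han26}
Y.~Han, ``Brown measure convergence for the spectrum of polynomials in Ginibre matrices,'' arXiv:2606.01664, 2026.

\bibitem{CKMYZ26}
B.~Collins, Y.~Kitagawa, A.~Miyagawa, W.~Yuan, and P.~Zhong, ``Brown measures and spectral convergence for arbitrary GUE polynomials,'' arXiv:2611.12785, 2026.

\bibitem{FR04}
M.~Fortin and C.~Reutenauer, ``Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank,'' \emph{S\'em. Lothar. Combin.}, vol.~52, 2004.

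\bibitem{DM18}
H.~Derksen and V.~Makam, ``On non-commutative rank and tensor rank,'' \emph{Linear Multilinear Algebra}, vol.~66, 2018; arXiv:1606.06701.

\bibitem{Gu04}
L.~Gurvits, ``Classical complexity and quantum entanglement,'' \emph{J. Comput. System Sci.}, vol.~69, no.~3, pp. 448--484, 2004.

\bibitem{MS24}
T.~Mai and R.~Speicher, ``Fuglede--Kadison determinants of matrix-valued semicircular elements and capacity estimates,'' arXiv:2406.15922, 2024.

\bibitem{Ka26}
V.~Kargin, ``Fuglede--Kadison determinants of shifted matrix semicircles,'' arXiv:2610.15180, 2026.

\bibitem{MS77}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Bu01}
A.~Buchholz, ``Operator Khintchine inequality in non-commutative probability,'' \emph{Math. Ann.}, vol. 319, pp. 1--16, 2001.

\bibitem{DM17}
H.~Derksen and V.~Makam, ``Polynomial degree bounds for matrix semi-invariants,'' \emph{Adv. Math.}, vol. 310, pp. 44--63, 2017.

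\bibitem{Ho95}
R.~Howe, ``Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond,'' in \emph{The Schur Lectures (1992)}, Israel Math. Conf. Proc., vol.~8, 1995, pp. 1--182.

\bibitem{NS06}
A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem{HT03}
U.~Haagerup and S.~Thorbj\o rnsen, ``Random matrices with complex Gaussian entries,'' \emph{Expo. Math.}, vol.~21, pp. 293--337, 2003.

\bibitem{FK52}
B.~Fuglede and R.~V. Kadison, ``Determinant theory in finite factors,'' \emph{Ann. of Math.}, vol.~55, pp. 520--530, 1952.

\end{thebibliography}

\end{document}
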